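# Computational Mechanics of Process Conversion: A finite-memory Sinai theorem and the cost of nearly lossless transduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistical complexity of an ε-transducer measures the memory of a given channel. We ask how much memory is needed to turn one process $X$ into another process $Y$ exactly, causally, and without added noise. For processes generated by finite, irreducible, aperiodic hidden Markov models, we prove that finite statistical complexity suffices if the Rényi entropy rates satisfy $h_\alpha(X)>h_\alpha(Y)$ for every $\alpha\in[1,\infty]$. The corresponding weak inequalities are necessary. We then consider finite ε-machines near a pair with equal entropy rates, strictly ordered Rényi rates of all higher orders, and informational variances $\sigma_X^2<\sigma_Y^2$. There the least memory diverges as the reciprocal of the entropy gap $\delta$. When the input is a fair die, it equals $\sigma_Y^2/2\delta+O(\log(1/\delta))$.

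## I. Introduction

A device that transforms one stream of symbols into another generally has to remember something. Barnett and Crutchfield identified what it has to remember: the causal states of its ε-transducer, whose entropy $C_X$ under input $X$ is the channel's statistical complexity [1]. They asked what resources a transformation requires. They also proposed measuring the distance between two processes by the structure of the simplest transducer connecting them, as a step toward a geometry of processes [2].

Such a distance calls for an optimization over all channels with the right input and output. The first question is whether it is finite.

Ergodic theory suggests that only entropy should matter. By Sinai's theorem, an ergodic process can be mapped deterministically and causally onto any independent, identically distributed (IID) process of no greater entropy rate [3, 4]. That theorem puts no limit on memory. We show that finite memory changes the answer, and we find the new answer for finite, irreducible, aperiodic hidden Markov models, apart from a boundary case.

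1. No deterministic transducer with countably many states increases a Rényi entropy rate of order $\alpha\in[1,\infty]$ (Theorem 1).
2. If all of these rates strictly decrease, there is an exact deterministic transducer of finite statistical complexity (Theorem 2). This holds even when the input and output each have infinite statistical complexity.
3. For finite ε-machines near a pair of equal entropy rate that satisfies the nondegeneracy conditions of Definition 4, the least memory is of order $1/\delta$, where $\delta$ is the entropy discarded per step (Theorem 3). The leading constant is determined when the input has zero informational variance.

We first fix notation and give three examples. We then define the distance, reduce the construction of transducers to a packing problem, and prove the theorems. Earlier work is discussed in Sec. IX, where it can be compared with the results.

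## II. Processes and their Rényi Rates

### A. Presentations

Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line.

A *hidden Markov process* $X$ over a finite alphabet $\mathcal X$ is given by finite nonnegative matrices $A^{(x)}$ whose sum $A$ is stochastic, irreducible, and aperiodic. Let $\pi$ be the stationary distribution. For a word $x$, let $A^{(x)}$ be the product of the matrices of its letters. Its probability is $P(x)=\pi A^{(x)}\mathbf 1$. The hidden state at time $t$ is $R_t$, with values $r$. For the output process $Y$ the corresponding symbols are $\mathcal Y$, $B^{(y)}$, $\rho$, $Q$, $J_t$, and $j$.

The presentation is a *finite ε-machine* if a state and a symbol determine the next state, and distinct states give distinct distributions of futures. The state is then almost surely a function of the past [5].

### B. Rényi rates

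For $\alpha>0$ put
$$\Lambda_X(\alpha)=\lim_{n\to\infty}\frac1n\log\sum_{x\in\mathcal X^n}P(x)^\alpha,\qquad h_\alpha(X)=\frac{\Lambda_X(\alpha)}{1-\alpha}\quad(\alpha\neq1).$$
Let $h_1=h$ be the entropy rate, and let $h_\infty=-\lim n^{-1}\log\max_xP(x)$.

We use a theorem of Feng and Lau [6, Theorem 3.3]: for nonnegative matrices with irreducible sum, the convex function $\Lambda$ is differentiable on $(0,\infty)$. It follows that the nonincreasing function $h_\alpha$ is continuous on $(0,\infty]$. Also, $-\Lambda'(\alpha)$ moves continuously from $h$ to $h_\infty$ as $\alpha$ goes from $1$ to $\infty$.

**Lemma 1 (Word Sizes).** *Let $b$ be the list $(\nu A^{(x)}\mathbf 1)_{x\in\mathcal X^n}$ for a fixed distribution $\nu$, or the list $(A^{(x)}_{rr'})_{x\in\mathcal X^n,r'}$ for a fixed $r$.*

1. *For $\alpha>0$, $\sum b^\alpha=e^{n\Lambda(\alpha)+o(n)}$. The largest entry lies between $ce^{-nh_\infty}$ and $e^{-nh_\infty+o(n)}$.*
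2. *Let $s\ge0$ and $u=-\Lambda'(1+s)$. The entries of size $e^{-nu+o(n)}$ have total mass $e^{-ns(h_{1+s}-u)+o(n)}$. For $s=0$ this mass tends to $1$.*

*Proof.* Each entry belonging to $x$ is at most $CP(x)$. Conversely, fix $k$ with $A^k>0$. Every word $x$ can be preceded by $k$ letters so as to give an entry of size at least $cP(x)$. Together with $P(xx')\le CP(x)P(x')$, this proves part 1.

By part 1, Chernoff's inequality, and differentiability at $1+s$, the entries in part 2 carry a fraction $1-o(1)$ of $\sum b^{1+s}$. Dividing by $b^s$ gives their mass. ∎

For a finite ε-machine, $e^{\Lambda(\alpha)}$ is the Perron root of the matrix obtained by raising each edge probability to the power $\alpha$. So $\Lambda$ is analytic, and we call $\sigma^2=\Lambda''(1)$ the *informational variance*. Then
$$\Lambda(1-\theta)=\theta h+\tfrac12\theta^2\sigma^2+O(\theta^3).\tag{1}$$

### C. Examples

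*Extraction and generation.* One process is a fair $k$-sided die, for which $h_\alpha=\log k$ at every order. The other is an arbitrary hidden Markov process.

*Crossing pair.* Both processes are IID. The input has two letters of probability $0.4$ and twenty of probability $0.01$. The output has one letter of probability $0.5$ and five of probability $0.1$. The input has the larger entropy ($1.65$ against $1.50$), the larger $h_\infty$, and the larger alphabet.

*Meshalkin pair.* The input is a fair four-sided die, and the output is IID with probabilities $(\frac12,\frac18,\frac18,\frac18,\frac18)$ [7]. The entropies agree, while the informational variances are $0$ and $(\log2)^2$.

## III. Transducer Distance

A channel with free internal noise can ignore its input and generate $Y$ by itself. To measure conversion, we require all randomness to come from the input.

**Definition 1.** A *transducer from $X$ to $Y$* consists of a countable state set, a map $F$, and a stationary process $(X_t,S_t,Y_t)$ with the given input and output distributions, such that
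$$(Y_t,S_{t+1})=F(S_t,X_t)$$
and $S_0$ is conditionally independent of $X_{0:\infty}$ given $X_{-\infty:0}$. It is *feedforward* if $S_0$ is almost surely a function of $X_{-\infty:0}$. A *reset word* is an input word of positive probability that sends all states to the same state.

A transducer with a reset word is feedforward. Its output depends only on the inputs since the start of the last reset word, and the number of these inputs has exponential tails.

**Definition 2.** The *transducer distance* $D(X\to Y)$ is the infimum of $H[S_0]$ over feedforward transducers from $X$ to $Y$. It is infinite if there are none.

**Proposition 1 (Distance).** *We have $D(X\to X)=0$ and $D(X\to Z)\le D(X\to Y)+D(Y\to Z)$. Moreover, $D(X\to Y)$ is the infimum of the statistical complexity $C_X$ over all channels $Y_t=f(\dots,X_{t-1},X_t)$ that map $X$ to $Y$. Here $C_X=\infty$ if the causal-state distribution is not discrete.*

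*Proof.* The identity needs one state. Two feedforward transducers in series form another, whose state is the pair of their states.

If a channel of the stated form has $C_X<\infty$, its ε-transducer is a feedforward transducer, by unifilarity [1]. Conversely, suppose that $S_0=\varphi(X_{-\infty:0})$. For almost every input, the values $\varphi(x_{-\infty:t})$ obey the update rule $F$ at all sufficiently early times. Run $F$ from such a time on these inputs, and emit a fixed letter on all others. This defines a channel on all inputs. Its causal state is almost surely a function of $S_0$, so $C_X\le H[S_0]$. ∎

## IV. Monotonicity

**Theorem 1 (Monotonicity).** *If there is a transducer from a hidden Markov process $X$ to a hidden Markov process $Y$, then $h_\alpha(X)\ge h_\alpha(Y)$ for all $\alpha\in[1,\infty]$.*

*Proof.* Fix a state of probability $p>0$. By conditional independence, given that $S_0$ is this state, $X_{0:n}$ has distribution $\nu A^{(x)}\mathbf1$ for some $\nu$ that does not depend on $n$. The output is then a function $f_n$ of the input word. Hence
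$$Q(y)\ge p\sum_{x:f_n(x)=y}\nu A^{(x)}\mathbf 1 .$$
For $\alpha>1$ this gives $\sum_yQ(y)^\alpha\ge p^\alpha\sum_x(\nu A^{(x)}\mathbf1)^\alpha$. Lemma 1 yields $\Lambda_Y(\alpha)\ge\Lambda_X(\alpha)$, which is the claim. The endpoints follow by continuity. ∎

## V. Packings and Reset Codes

The converse uses a register of stored randomness. The transducer combines the register with a block of input and produces a block of output and a new register with the prescribed distribution. Doing this exactly is a packing problem.

### A. Packings

Let *items* $a$ and *bins* $b$ be countable lists of positive sizes with the same finite sum. A *packing* assigns the items to the bins so that every bin is exactly full. Write
$$T_a(\tau)=\sum_{a_i<\tau}a_i,\qquad M_b(\tau)=\sum_k\min(b_k,\tau).$$
The *greedy procedure* takes the items in nonincreasing order of size and puts each into any bin that has room.

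**Lemma 2 (Greedy Packing).** *If the greedy procedure never fails, it produces a packing. If it fails at an item of size $\tau$, then every bin has free capacity below $\tau$, and the total free capacity equals the unplaced mass. In particular, failure implies $T_a(\tau)<M_b(\tau)$.*

*Proof.* Free capacity and unplaced mass agree at every stage. If the procedure never fails, both tend to zero. At a failure the unplaced mass is at least $T_a(\tau)+\tau$, and the free capacity is at most $M_b(\tau)$. ∎

The same reasoning applies if some items are placed beforehand, with $T_a$ counting only the others.

We need two particular lists. The geometric distribution $\kappa_0(v)=\frac13(\frac23)^{v-1}$, $v\ge1$, packs into any three bins of total size $1$. Indeed, at a failure the unplaced mass would be $3\tau$.

For $0<\theta<1$, the distribution $\zeta(n)\propto n^{-1/(1-\theta)}$, $n\ge1$, has finite entropy. Comparison with integrals gives
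$$c\min(1,\tau^\theta)\le T_\zeta(\tau)\le M_\zeta(\tau)\le C\tau^\theta\qquad(\tau>0).\tag{2}$$
If the list is multiplied by $\beta$, these bounds become $c\beta\min(1,(\tau/\beta)^\theta)$ and $C\beta^{1-\theta}\tau^\theta$.

### B. Reset codes

Assume that neither process is constant. Let $L$ be a large prime. Blocks will have length $\ell\in\{L,L+1\}$.

Choose a nonconstant word $\mathbf c$ of length $L$ that labels a closed walk in the presentation of $X$. Its $L$ rotations are distinct. A block is *special* if it occurs in $\mathbf{ccc}\cdots$. A special block has *type* $0$ if it ends with $\mathbf c$, and type $1$ otherwise. There are $L$ special blocks of each length.

Fix a state $j_*$ of $Y$. For some fixed length, every state can reach $j_*$ by two different words of that length. Appending these to the largest entry supplied by Lemma 1, we obtain, for each $j$ and $\ell$, two distinct words $y^0_{j\ell},y^1_{j\ell}$ of length $\ell$ with
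$$B^{(y^i_{j\ell})}_{jj_*}\ge ce^{-\ell h_\infty(Y)}.\tag{3}$$

**Definition 3.** A *reset code* consists of a countable set of register values $w$, distributions $\mu_j(r,w)$ with $r$-marginal $\pi$, and maps $F_{j\ell}(w,x)=(y,j',w')$ on blocks of length $\ell\in\{L,L+1\}$, with two properties.

(a) For all $j,\ell,y,j',w',r'$,
$$\sum_{F_{j\ell}(w,x)=(y,j',w')}\ \sum_r\mu_j(r,w)A^{(x)}_{rr'}=B^{(y)}_{jj'}\,\mu_{j'}(r',w').\tag{4}$$

(b) If $x$ is special of type $i$, then $F_{j\ell}(w,x)=(y^i_{j\ell},j_*,w_x)$, where $w_x$ depends only on $x$.

**Lemma 3 (Assembly).** *A reset code yields a transducer from $X$ to $Y$ that has a reset word and satisfies $H[S_0]\le\max_jH[\mu_j]+CL$. The constant depends only on the alphabets and the numbers of hidden states.*

*Proof.* A state consists of $j$, $w$, the current block length $\ell$, a buffer of fewer than $\ell$ input letters, and a queue of output letters. The buffer and queue together hold $L+1$ letters.

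At each step the transducer emits the first queued letter and buffers its input. When the buffer holds $\ell$ letters, the transducer applies $F_{j\ell}$, empties the buffer, queues the word $y$, and updates $j$ and $w$. The next block has length $L+1$ if $y=y^1_{j\ell}$, and length $L$ otherwise.

Feed a high power of $\mathbf c$ to any state. Every block after the first is special. After a block of type 1, the next endpoint advances by one modulo $L$. A block of type 0 therefore occurs within $L+1$ blocks, and it ends at a multiple of $L$. All later blocks equal $\mathbf c$. Three of them erase all dependence on the initial state, including the queue. So a power of $\mathbf c$ is a reset word. Running from its last occurrence defines a stationary feedforward transducer.

To identify the output, start a second run at time $0$ with an empty buffer, $\ell=L$, $j_0\sim\rho$, and $(R_0,w)\sim\mu_{j_0}$. Its input has the distribution of $X$. By Eq. (4) and induction, the probability of $j_0,y_1,j_1,\dots,y_n,j_n$, with hidden input state $r$ and register $w$ after the $n$th block, is
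$$\rho(j_0)\prod_{i=1}^nB^{(y_i)}_{j_{i-1}j_i}\;\mu_{j_n}(r,w).$$
Each block length is determined by the preceding $j$'s and $y$'s. Thus the concatenated output has the distribution of $Y$. Also, at every time, the stored register given the stored $j$ is distributed according to $\mu_j$.

The two runs agree after the first reset word, so both conclusions pass to the stationary run. The state components other than $w$ take at most $e^{CL}$ values. ∎

## VI. Finite-Memory Conversion

A transducer with finite memory cannot in general track the causal states of its input. We avoid doing so by extracting from each block a label that is exactly independent of the final hidden state.

We use Steinitz's lemma [8]: vectors of norm at most $1$ in a $d$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $d$.

**Lemma 4 (Decoupling).** *Let $0<g<h(X)$ and $\bar h_\alpha=\min(g,h_\alpha(X))$. Let $V\sim\kappa_0$ be independent of the input and its hidden states. For large $L$ and $\ell\in\{L,L+1\}$, there is a finite-valued label $Z=Z(X_{0:\ell},V)$ such that:*

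1. *$Z$ is independent of $R_\ell$.*
2. *$\sum_z\Pr(z)^{1+s}\le e^{-\ell s\bar h_{1+s}+o(\ell)}$ for each $s>0$, and $\max_z\Pr(z)\le e^{-\ell\bar h_\infty+o(\ell)}$.*
3. *Each special block $x$ receives a single label $z_x$, and these labels are distinct.*

*Proof.* Define the *charge* of a word as $e(x)=\pi A^{(x)}-P(x)\pi$. Extend it additively to sets of words and to fractions of words. We will divide each block among at most three labels so that every label has charge zero. The variable $V$ can realize any such division, and zero charge is property 1.

Let $\mathcal V$ be the span of all charges, with the Euclidean norm, and let $d=\dim\mathcal V$. If $d=0$, all transfers below can be omitted. Assume $d\ge1$.

*Available charges.* A word's charge is the sum of the charges of its left extensions by one letter. So for some $k$ the charges $e(v)$, $v\in\mathcal X^k$, span $\mathcal V$. They sum to zero. Hence there is $c_0>0$ with
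$$\sum_v\langle e(v),\omega\rangle_+\ge2c_0$$
for every unit vector $\omega\in\mathcal V$. Put $\xi=c_0/(10d)$.

Write a block as a prefix, then $k'$ middle letters, then a suffix $v\in\mathcal X^k$. Let $G$ be a set of prefixes of total probability $m$. Let $e(G,v)$ be the charge of the set of blocks with prefix in $G$ and suffix $v$. Since $A^{k'}\to\mathbf1\pi$, we can fix $k'$ so that, for every $\ell$ and $G$,
$$\sum_v|e(G,v)-me(v)|\le\xi m .$$
Thus the total charge of $G$ has norm at most $\xi m$, while $\sum_v\langle e(G,v),\omega\rangle_+\ge c_0m$. By the separation theorem for convex sets:

$(*)$ Every vector in $\mathcal V$ of norm at most $c_0m/2$ equals $\sum_vf_v\,e(G,v)$ for some fractions $0\le f_v\le\frac12$.

*Heavy blocks.* Put $t=e^{-\ell g}$. Call a prefix *heavy* if its probability exceeds $t$ or it begins a special block. By Lemma 1, heavy prefixes have total probability $o(1)$, and there are $o(1/t)$ of them. Collect the other prefixes into groups with probabilities between $t$ and $3t$. There are at least $1/(4t)$ groups.

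To each block $x$ of positive probability with a heavy prefix, assign $n_x=\lceil P(x)/(\xi t)\rceil$ groups. Since $\sum n_x=o(1/t)$, no group need be used twice. We have $|e(x)|/n_x\le2\xi t$. Use $(*)$ to take from each assigned group a part with charge $-e(x)/n_x$. These parts and the whole of $x$ form a label $z_x$, of charge zero and mass at most $C(P(x)+t)$.

*Remaining blocks.* What remains of the groups has charges $e_1,e_2,\dots$ of norm at most $5\xi t$ and sum zero. Order them by Steinitz's lemma, so that the partial sums have norm at most $c_0t/2$. Use $(*)$ again to move from group $i$ to group $i+1$ a part with charge $e_1+\dots+e_i$. This is possible because at least half of each original block is still in its group.

Each group now has charge zero and mass at most $6t$, and we make it a label. Every block has been divided at most three ways.

Property 3 holds by construction. The mass bounds give $\sum_z\Pr(z)^{1+s}\le C_s\big(t^s+\sum_xP(x)^{1+s}\big)$ and $\max_z\Pr(z)\le C(t+\max_xP(x))$, which is property 2. ∎

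**Theorem 2 (Finite-Memory Conversion).** *Let $X$ and $Y$ be hidden Markov processes with $h_\alpha(X)>h_\alpha(Y)$ for all $\alpha\in[1,\infty]$. Then there is a transducer from $X$ to $Y$ with a reset word and $H[S_0]<\infty$. In particular, $D(X\to Y)<\infty$.*

*Proof.* The case of constant $Y$ is trivial. Otherwise choose $h(Y)<g'<g<h(X)$, and then $\theta\in(0,1)$ with $h_{1-\theta}(Y)<g'$. By continuity and compactness,
$$\gamma=\min_{1\le\alpha\le\infty}\big(\bar h_\alpha-h_\alpha(Y)\big)>0 .$$

The register is $(V,N)\sim\kappa_0\otimes\zeta$, and $\mu_j=\pi\otimes\kappa_0\otimes\zeta$. Take $Z$ from Lemma 4. Since $(Z,N)$ is independent of $R_\ell$, Eq. (4) follows if, for each $j$ and $\ell$, we pack
$$\text{items }\ \Pr(z)\zeta(n)\qquad\text{into bins }\ B^{(y)}_{jj'}\kappa_0(v')\zeta(n').$$

First put all items $(z_x,n)$, for $x$ special of type $i$, into the bin $(y^i_{j\ell},j_*,1,1)$. This secures Definition 3(b). These special items have total mass $\varepsilon\le e^{-\ell\bar h_\infty+o(\ell)}$, so they fit by Eq. (3). Place the others greedily.

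Suppose that this fails for arbitrarily large $L$, at an item of size $\tau=e^{-\ell u}$. Along a subsequence, $u\to u_*\in[\bar h_\infty,\infty]$. By Lemma 2,
$$T(\tau)<M_b(\tau),\tag{5}$$
where $T$ counts the nonspecial items. Also, Lemma 4(2) gives, for all $v$ and fixed $s>0$,
$$\sum_{\Pr(z)\ge e^{-\ell v}}\Pr(z)\le e^{-\ell s(\bar h_{1+s}-v)+o(\ell)}.\tag{6}$$
For $v\le g'$ this tends to zero, on taking $s$ small.

*Case $u_*\ge g'$.* Nonspecial labels of mass below $e^{-\ell g'}$ have total mass $1-o(1)$. Equation (2) and Lemma 1 give
$$T(\tau)\ge ce^{-\ell\theta(u-g')_+},\qquad M_b(\tau)\le e^{-\ell\theta(u-h_{1-\theta}(Y))+o(\ell)}.$$
Since $h_{1-\theta}(Y)<g'$, these contradict Eq. (5).

*Case $u_*<g'$.* Subtract both sides of Eq. (5) from $1$ to obtain
$$\sum_b(b-\tau)_+<\varepsilon+\sum_{\Pr(z)\ge\tau}\Pr(z).$$
By Eq. (3), the bin $(y^0_{j\ell},j_*,1,1)$ alone contributes at least $2\varepsilon$ to the left side. Therefore
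$$\sum_b(b-\tau)_+<2\sum_{\Pr(z)\ge\tau}\Pr(z).\tag{7}$$
The right side tends to zero. If $u_*>h(Y)$, Lemma 1(2) with $s=0$ keeps the left side bounded below. So $u_*\le h(Y)$.

Then $u'=u_*-\gamma/2$ lies strictly between $h_\infty(Y)$ and $h(Y)$. Choose $s>0$ with $-\Lambda_Y'(1+s)=u'$. Apply Lemma 1(2) to the bins with $v'=n'=1$. The left side of Eq. (7) is at least
$$e^{-\ell s(h_{1+s}(Y)-u')-o(\ell)}.$$
But $\bar h_{1+s}-u_*\ge h_{1+s}(Y)-u'+\gamma/2$, so Eq. (6) makes the right side exponentially smaller. This is a contradiction.

A reset code therefore exists for every sufficiently large prime $L$. Its register has finite entropy, and Lemma 3 completes the proof. ∎

## VII. Memory versus Loss

A conversion discards $\delta=h(X)-h(Y)$ units of entropy per step. We now ask what it costs to make this loss small.

**Definition 4.** A pair $(X^\circ,Y^\circ)$ of finite ε-machines is *critical* if
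$$h(X^\circ)=h(Y^\circ),\qquad\sigma_{X^\circ}<\sigma_{Y^\circ},\qquad h_\alpha(X^\circ)>h_\alpha(Y^\circ)\ \text{ for }1<\alpha\le\infty .$$

At equal entropy, reversing any one of these strict inequalities gives $D=\infty$ throughout a neighborhood, by Theorem 1 and Eq. (1).

**Theorem 3 (Memory and Loss).** *Let $(X^\circ,Y^\circ)$ be critical. There is a constant $C$ such that all ε-machines $(X,Y)$ with the same labeled graphs, sufficiently close transition probabilities, and $\delta>0$ satisfy*
$$\frac{(\sigma_Y-\sigma_X)^2}{2\delta}-C\ \le\ D(X\to Y)\ \le\ \frac{\sigma_Y^2-\sigma_X^2}{2\delta}+C\log\frac1\delta .$$
*The lower bound holds for $H[S_0]$ in every transducer, feedforward or not. In particular, if $\sigma_X=0$, then $D(X\to Y)=\sigma_Y^2/2\delta+O(\log(1/\delta))$.*

*Proof.* The upper bound is proved in Appendix A. For the lower bound, adjoin both causal states to the transducer state: $\widehat S=(S_0,R_0,J_0)$.

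Definition 1, applied at time $-n$, shows that $(S_{-n},\dots,S_0)$ is conditionally independent of $X_{0:\infty}$ given $X_{-\infty:0}$. Letting $n\to\infty$, the same is true of $\widehat S$. Thus, given $\widehat S$, the input future is generated from state $R_0$.

Write $P_r$ and $Q_j$ for word probabilities from given states. Put
$$\Sigma^X_n=-\log P_{R_0}(X_{0:n}),\qquad\Sigma^Y_n=-\log Q_{J_0}(Y_{0:n}).$$
Since $\widehat S$ and $X_{0:n}$ determine $J_0$ and $Y_{0:n}$, almost surely
$$\Sigma_n^Y\le-\log\Pr(\widehat S)+\Sigma_n^X\qquad\text{for all }n.\tag{8}$$
Let $\mathcal M_X(v)=\mathbb E\sup_{n\ge0}(\Sigma^X_n-nv)$, and likewise for $Y$. Then
$$\mathcal M_Y(v)\le H[S_0]+C+\mathcal M_X(v).\tag{9}$$

We need a uniform version of Kingman's heavy-traffic estimate [9]:
$$\mathcal M(v)=\frac{\sigma^2}{2(v-h)}+O(1)\qquad(v>h).\tag{10}$$
The Poisson equation for the finite chain gives $\Sigma_n=nh+\sum_{t<n}\xi(e_t)+O(1)$, where $e_t$ is the edge taken at time $t$. Here $\xi$ has conditional mean zero at each state and stationary variance $\sigma^2$. If $\sigma=0$, then $\xi=0$ and $\mathcal M(v)=O(1)$, also at $v=h$.

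Otherwise $\xi/\sigma$ is uniformly bounded, because all stationary edge probabilities are bounded below. The matrix with edge weights $p(e)e^{\lambda\xi(e)/\sigma}$ has Perron root $\exp(\lambda^2/2+O(\lambda^3))$ and right eigenvector $\mathbf 1+O(\lambda)$. For small $d>0$, this root equals $e^{\lambda d}$ at some $\lambda=2d+O(d^2)$.

Consider the walk with steps $\xi(e_t)/\sigma-d$. Its exponential at parameter $\lambda$, multiplied by the eigenvector at the current state, is a martingale. Optional stopping shows that the walk exceeds $u\ge0$ with probability $(1+O(\lambda))e^{-\lambda u}$. Its expected maximum is therefore $1/(2d)+O(1)$. By monotonicity this holds for all $d>0$. Taking $d=(v-h)/\sigma$ proves Eq. (10).

Finally, set
$$v=h(Y)+\frac{\delta\sigma_Y}{\sigma_Y-\sigma_X}=h(X)+\frac{\delta\sigma_X}{\sigma_Y-\sigma_X}.$$
Equations (9) and (10) give $H[S_0]\ge(\sigma_Y-\sigma_X)^2/2\delta-C$. ∎

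Equation (8) says what the memory is for. The state must already contain enough randomness to cover the largest future excess of output information over input information.

## VIII. Examples Revisited

*Extraction and generation.* A hidden Markov process with $h_\infty>\log k$ can be converted into exactly independent fair $k$-sided rolls, one per step, with finite statistical complexity. If $h_\infty<\log k$, it cannot. In the other direction, a fair $k$-sided die generates every hidden Markov process with $h<\log k$ with finite statistical complexity. The hidden Markov process may have uncountably many causal states in either case.

Infinitely many transducer states are needed in general. A finite-state feedforward transducer driven by a fair die has rational output probabilities, so it cannot produce a coin of irrational bias.

*Crossing pair.* The sums of squared letter probabilities are $0.322$ for the input and $0.300$ for the output. Hence $h_2(X)<h_2(Y)$ and $D(X\to Y)=\infty$, although Sinai's theorem provides causal factor maps. The proof of Theorem 1 uses only one state of positive probability. So for each of these maps, every causal state has probability zero.

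*Meshalkin pair.* This pair is critical. If the output probabilities are perturbed slightly so that the entropy drops by $\delta$, then $D\sim(\log2)^2/2\delta$ as the perturbation vanishes. At the pair itself no transducer exists. Indeed, $\Sigma_n^Y-n\log4$ is a nondegenerate random walk of mean zero, and it is unbounded above, contrary to Eq. (8).

## IX. Discussion

### A. Related Work: Coding

Keane and Smorodinsky constructed finitary codes between Bernoulli shifts of unequal entropy [10]. Del Junco constructed causal ones [11]. Harvey, Holroyd, Peres, and Romik obtained two-sided codes whose windows have exponential tails, also for Markov chains [12]. These results control the input needed to determine one output. Statistical complexity measures the information about the past needed to produce all future outputs, and the crossing pair shows that entropy does not control it.

The function $e^{\Lambda}$ is Tuncel's beta function, introduced as an invariant of restricted codings [13]. Harvey and Peres used informational variance to bound coding lengths at equal entropy [14]; see also Gabor [15]. Making a construction stationary through a reset word is an instance of coupling from the past [16].

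### B. Related Work: Simulation and Catalysis

The Rényi inequalities themselves have precedents for IID sources. The closest is due to Yu and Tan [17, Theorem 4]. They found the rate $\inf_{\alpha>1}h_\alpha(X)/h_\alpha(Y)$ for approximate block simulation when error is measured by Rényi divergence of order infinity. Aubrun and Nechita showed that the same orders describe a closure of catalytic majorization [18]. Klimesh and Turgut characterized majorization with finite catalysts [19, 20].

Our register plays the role of a catalyst. Theorem 2 provides a conversion that is at once exact, deterministic, stationary, and causal, with finite stored entropy. It also applies to hidden Markov processes on both sides.

The smoothing step in Appendix A is a Pólya-type positivity argument, of the kind used by Turgut [20]. It is also related to stochastic dominance under independent noise [21]. Greedy estimates resembling Lemma 2 appear in minimum-entropy coupling [22]. Informational variances also govern second-order rates of approximate conversion [23].

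Draper and Saad sample rational distributions exactly, with entropy loss $\delta$ and $O(\log(1/\delta))$ bits of memory, by recycling a stored random state [24]. Their sampler requests input bits when it needs them. Theorem 3 shows that, near a critical pair, reading exactly one symbol per output symbol raises the cost to order $1/\delta$.

### C. Remaining Cases

We do not classify pairs for which all the weak Rényi inequalities hold and at least one is an equality. Both outcomes occur there, as the identity and the Meshalkin pair show. For $\sigma_X>0$, Theorem 3 determines the order of divergence but not its constant.

## X. Conclusion

Minimizing statistical complexity over deterministic causal channels gives a directed distance between processes. For finite, irreducible, aperiodic hidden Markov models, the Rényi rates of orders $1$ through $\infty$ decide whether this distance is finite, except in the boundary case. Near a critical pair of ε-machines, the product of the least memory and the entropy loss stays between two positive constants. For a fair die as input, that product tends to half the informational variance of the output.

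## Appendix A: Upper Bound in Theorem 3

All constants are uniform in a small neighborhood of the critical pair.

By Proposition 1, we may replace $X$ by its process of edges at bounded cost. An input word $x$ is then a path, say from $r$ to $r'$. Put $\bar P(x)=\pi(r)P_r(x)/\pi(r')$. This is a distribution on the paths of a given length that end at $r'$.

The register will hold the current input state $r$ and an integer $w\ge1$ with conditional distribution $\kappa_{rj}$. Equation (4) then asks, for each $(r',j)$, for a packing of
$$\text{items }\ \bar P(x)\kappa_{rj}(w)\qquad\text{into bins }\ Q_j(y)\kappa_{r'j'}(w'),\tag{A1}$$
where $y$ leads from $j$ to $j'$. We first solve this problem for two fixed block lengths. We then concatenate the solutions and add resets.

### 1. Adjusted surprisals

Put $\Delta=\sigma_Y^2-\sigma_X^2$ and $\theta=(2\delta/\Delta)(1-C_0\delta)$. By Eq. (1), for a large fixed $C_0$,
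$$\Lambda_X(1-\theta)-\Lambda_Y(1-\theta)\ge\theta\delta^2,\qquad\frac1\theta=\frac\Delta{2\delta}+O(1).\tag{A2}$$

Let $e^{\theta\phi(r)}$ be the left Perron vector of the matrix with edge weights $\bar P(e)^{1-\theta}$. Let $e^{\theta\psi(j)}$ be the right Perron vector of the matrix with edge weights $Q_j(y)^{1-\theta}$. Normalize $\phi$ and $\psi$ to vanish at one state. Both Perron vectors are constant at $\theta=0$, so $\phi$ and $\psi$ extend continuously to $\theta=0$. We use that value at the critical pair.

Fix $r'$, $j$, and a length $n$. For $x\sim\bar P$ and $y\sim Q_j$, put
$$I=-\log\bar P(x)+\phi(r)-\phi(r'),\qquad I'=-\log Q_j(y)+\psi(j')-\psi(j).$$
Then
$$\mathbb Ee^{\theta I}=e^{n\Lambda_X(1-\theta)},\qquad\mathbb Ee^{\theta I'}=e^{n\Lambda_Y(1-\theta)}.\tag{A3}$$

At the critical pair, letting $\theta\to0$ gives $\mathbb EI=\mathbb EI'=nh$. There we also have, uniformly for large $n$ and $s\ge0$,
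$$\log\mathbb Ee^{-sI}=n\Lambda_X(1+s)+O(\min(s,s^2)).$$
Indeed, near $s=0$, Perron–Frobenius perturbation theory makes the error analytic and uniformly bounded. The error and its first derivative vanish at $0$. For $s$ bounded away from $0$, the ratios between entries of the Perron vector at exponent $1+s$ are $e^{O(s)}$. The same estimate holds for $I'$.

Criticality gives $\Lambda_Y(1+s)-\Lambda_X(1+s)\ge c\min(s,s^2)$. We can therefore fix $n_0$ so that, at the critical pair and for $n\in\{n_0,n_0+1\}$,
$$\log\mathbb Ee^{-sI'}-\log\mathbb Ee^{-sI}\ge\min(s,s^2)\qquad(s\ge0).\tag{A4}$$
Letting $s\to\infty$ shows that $\min I\ge\min I'+1$.

Only finitely many problems $(r',j,n)$ remain. In each, subtract $\min I'$ from both variables. Put $\eta=\delta^8$. Near the critical pair, $\min I'=0$ and $I-\eta\ge\frac34$. Define $G(v)=0$ for $v<0$, and otherwise
$$G(v)=\int_0^ve^{\theta z}\big[\Pr(I-\eta>z)-\Pr(I'>z)\big]\,dz.$$
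Fix $v_1$ above all values of $I$ and $I'$, and let $G_0=G\mathbf 1_{[0,v_1]}$. Three facts follow.

- **(G1)** $G(v)\ge cv$ on $[0,\frac12]$, because $I'$ has an atom at $0$.
- **(G2)** For $v\ge v_1$, $G(v)=(\mathbb Ee^{\theta(I-\eta)}-\mathbb Ee^{\theta I'})/\theta\ge c\delta^2$, by Eqs. (A2) and (A3).
- **(G3)** As the pair tends to the critical one, $G_0$ converges uniformly. The limit has Laplace transform $(\mathbb Ee^{-sI'}-\mathbb Ee^{-sI})/s^2$. By Eq. (A4) this is positive on $[0,\infty)$, and hence on $[-\theta_1,\infty)$ for some fixed $\theta_1>0$.

### 2. A continuous register

Let $f_N(u)=u^Ne^{-\theta_1u}\mathbf1_{u\ge0}$. We claim that $G_0*f_N\ge0$ for a large fixed $N$, throughout a neighborhood of the critical pair.

For $u>0$, put $s=N/u$ and $k(v)=(1-sv/N)_+^N$. Then $(G_0*f_N)(u)$ is a positive multiple of
$$\int k(v)e^{\theta_1v}G_0(v)\,dv .$$
The function $k$ is nonincreasing, and $k(\frac12)\le e^{-s/4}k(\frac14)$. By (G1), the integral is at least $k(\frac14)(c-Ce^{-s/4})$. This is nonnegative for $s\ge s_1$, with $s_1$ independent of $N$. For $s\le s_1$, $k(v)\to e^{-sv}$ uniformly as $N\to\infty$, and (G3) makes the integral positive. This proves the claim.

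Let $\chi$ be the probability density proportional to $f_N*(e^{-u/4}\mathbf1_{u\ge0})$. Let $U$, independent of $I$ and $I'$, have density
$$z_\theta\,\theta e^{-\theta u}\int_0^u\chi\qquad(u\ge0).$$
The normalizing constant is $z_\theta=1+O(\theta)$, and
$$e^{-\theta u}\le\Pr(U>u)\le z_\theta e^{-\theta u}\quad(u\ge0),\qquad\mathbb EU\le1/\theta+O(1).\tag{A5}$$

Consider
$$\Phi(u)=\Pr(I-\eta+U>u)-\Pr(I'+U>u)=z_\theta\,\theta e^{-\theta u}(G*\chi)(u).$$
Since $G*f_N\ge G_0*f_N\ge0$, the function $e^{u/4}(G*\chi)(u)$ is nonnegative and nondecreasing. By (G1), $(G*\chi)(\frac12)\ge c$. By (G2), $(G*\chi)(u)\ge c\delta^2$ for $u\ge v_1+1$. Taking $\theta\le\frac14$, we conclude that
$$\Phi(0)=0,\qquad e^{u/2}\Phi(u)\text{ is nondecreasing},\qquad\Phi(u)\ge c\delta^3e^{-\theta u}\ \text{ for }u\ge\tfrac12.\tag{A6}$$

### 3. A discrete register

Put $K=\delta^{-12}$ and $K_{rj}=Ke^{\phi(r)+\psi(j)}$. For each $(r,j)$, define $0=u_0<u_1<\cdots$ and $\kappa_{rj}$ by
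$$\kappa_{rj}(w)=\Pr(u_{w-1}<U\le u_w)=e^{-u_w}/K_{rj}.$$
Each equation has a unique solution. Summability forces $u_w\to\infty$, so $\kappa_{rj}$ is a probability distribution.

Let $\widehat U$ be $U$ rounded up to this grid. For $u\ge0$,
$$0\le\Pr(\widehat U>u)-\Pr(U>u)\le e^{-u}/K_{rj}.\tag{A7}$$
Consequently,
$$H[\kappa_{rj}]=\log K_{rj}+\mathbb E\widehat U\le\frac\Delta{2\delta}+C\log\frac1\delta.\tag{A8}$$

Since $K^\theta$ is bounded, Eqs. (A5) and (A7) show that each $\kappa_{rj}$ satisfies Eq. (2) with uniform constants. For the upper bound use $M(\tau)=\int_0^1T(\tau/z)\,dz$. Also $\Pr(U\le1)\ge c\theta$, so $u_1<1$ and $c/K\le\kappa_{rj}(1)\le C/K$.

Fix one of these distributions and call it $\kappa$. In Eq. (A1), subdivide every bin with $w'=1$ into *sub-bins* in the proportions $\kappa$. These will be used for the resets. We pack into this finer list of bins.

### 4. Exact packing

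Write each size as $e^{-u}/K'$ and call $u$ its *level*. The constant $K'$, of order $K$, can be chosen so that items have level $I+\widehat U$ and undivided bins have level $I'+\widehat U$. Each $\widehat U$ here uses the grid of the relevant register. By Eq. (2), subdivision changes the bin mass above level $u$ by $O(e^{-\theta u}/K)$.

For $k\ge0$, let *class* $k$ consist of the bins with level in $(k\eta,(k+1)\eta]$ and the items with level in $((k+1)\eta,(k+2)\eta]$. Let $q_k$ and $p_k$ be their respective masses, and put $\Phi_k=\Phi(k\eta)$. By Eq. (A7),
$$\sum_{i\ge k}(p_i-q_i)=\Phi_k+O(e^{-\theta k\eta}/K).\tag{A9}$$

Within each class, match items to bins, one per bin, until either runs out. A matched bin has at most a fraction $2\eta$ free. The unmatched bins of class $k$ have mass at most $(q_k-p_k)_+$. Now place the remaining items greedily.

Suppose that this fails at an item of class $m$. Its level exceeds $\frac34$, so $m\eta\ge\frac23$. All unmatched items of classes above $m$ are still unplaced. By Lemma 2, the bins of classes up to $m$ therefore have total free capacity at least $\sum_{k>m}(p_k-q_k)$.

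On the other hand, the item fits nowhere. So a bin of class $k\le m$ has at most a fraction $e^{-(m-k)\eta}$ free. If the bin was matched, this fraction is also at most $\sqrt{2\eta}\,e^{-(m-k)\eta/2}$. The bin mass above level $u$ is at most $Ce^{-\theta u}$. Hence the matched bins of classes up to $m$ have free capacity at most $C\sqrt\eta\,e^{-\theta m\eta}$.

Compare the two estimates using Eq. (A9). Since $\sqrt\eta=1/(K\eta)=\delta^4$,
$$\Phi_{m+1}\le\sum_{k=0}^me^{-(m-k)\eta}(\Phi_{k+1}-\Phi_k)_++C\delta^4e^{-\theta m\eta}.$$
By Eq. (A6), $(\Phi_{k+1}-\Phi_k)_+\le\Phi_{k+1}-e^{-\eta/2}\Phi_k$. Substituting and collecting terms gives
$$(e^{-\eta/2}-e^{-\eta})\sum_{k=0}^me^{-(m-k)\eta}\Phi_k\le C\delta^4e^{-\theta m\eta}.$$
By Eq. (A6) again, the terms with $(m-k)\eta\le\frac16$ make the left side at least $c\delta^3e^{-\theta m\eta}$. This is impossible for small $\delta$. The packing therefore exists.

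### 5. Resets

Equation (4) is preserved when blocks are concatenated. Every large $\ell$ is a sum of terms $n_0$ and $n_0+1$. So Eq. (A1) has a packing at length $\ell$ in which each bin with $w'=1$ consists of exactly filled sub-bins in the proportions $\kappa$.

Choose a prime $L$ between $C_1\log(1/\delta)$ and twice that number. Fix $r'$, $j$, and $\ell\in\{L,L+1\}$. Call the two bins $(y^i_{j\ell},1)$ *designated*, and let $\beta$ be the larger of their sizes. Let $\varepsilon$ be the maximum of $\bar P(x)$ over special blocks.

We have $h_\infty(X^\circ)>h_\infty(Y^\circ)$, Eq. (3), and $\kappa_{r'j_*}(1)\ge c/K$. Hence a large fixed $C_1$ makes both designated bins at least $L^3\varepsilon$.

Modify the packing as follows.

1. Empty the designated bins. Remove all items belonging to special blocks from the other bins, leaving holes of the same sizes.
2. Put each special item into the designated bin of its type. These items have total mass at most $L\varepsilon$, so they fit.
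3. Join the former nonspecial contents of each sub-bin of the designated bins into a single piece.

It remains to pack the pieces into the holes and the two remaining designated capacities. The total masses agree, and each piece has size $\tau\le C\beta/K$. A sub-bin smaller than $\tau$ contains only items smaller than $\tau$. So Eq. (2) gives
$$T_{\rm pieces}(\tau)\ge\big(c\beta^{1-\theta}-CL\varepsilon^{1-\theta}\big)\tau^\theta,\qquad M_{\rm spaces}(\tau)\le CL\varepsilon^{1-\theta}\tau^\theta+2\tau .$$
Here $L\varepsilon^{1-\theta}\le\beta^{1-\theta}/L$ and $\tau\le(C\beta/K)^{1-\theta}\tau^\theta$. For small $\delta$ we therefore have $T_{\rm pieces}(\tau)\ge M_{\rm spaces}(\tau)$, and Lemma 2 completes the packing.

On register–block pairs of probability zero, define the map by Definition 3(b) when the block is special, and arbitrarily otherwise. This is a reset code with $L=O(\log(1/\delta))$. Lemma 3 and Eq. (A8) give
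$$D(X\to Y)\le\frac{\sigma_Y^2-\sigma_X^2}{2\delta}+C\log\frac1\delta.\qquad∎$$
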